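# Worker Recruitment with Task-Dependent Qualities in the Plane: The Ratio 1/ρ Is Optimal to Every Polynomial Order as ρ → 1, Unless P = NP

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost-efficient worker recruitment problem asks for tours that cover all tasks and maximize total quality divided by total length. Wang and Wu stated an approximation ratio of about 1/ρ in the Euclidean plane, where ρ is the maximum quality ratio. They also stated it for qualities that depend on both the worker and the task. Since their algorithm never reads the qualities, one expects that it can be improved. We show that, for task-dependent qualities and ρ close to 1, there is almost no room to do so. Unless P = NP, for every fixed κ, no polynomial-time algorithm achieves a ratio above $1/\rho+O_\kappa((\rho-1)^\kappa)$ as ρ → 1. This holds even with two quality values and a common starting point for all workers. With a common starting point, the ratio 1/ρ − ε is achievable, so the approximation threshold of that case is determined to every polynomial order in ρ − 1. In the same case, 1/ρ can be beaten for every ρ > 2.**

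***Index Terms*—Spatial crowdsourcing, worker recruitment, hardness of approximation, and Euclidean routing.**

## I. Introduction

A spatial crowdsourcing platform pays workers to travel to tasks. It wants short trips, and it also wants each task done by a worker who is good at it. Wang and Wu [1] combined these goals in the Cost-efficient Worker Recruitment Problem (CWRP). Every task must be covered, and the objective is total quality divided by total tour length.

For the Euclidean plane, Theorem 4 of [1] states a ratio of $1/\rho-\epsilon$, where ρ is the maximum quality ratio. Section VII of [1] asserts the same bound when the quality of a worker varies from task to task. This task-dependent version is our subject.

As an illustration, let workers $w_1,w_2$ start at $(0,0)$, and place tasks $l_1,l_2$ at $(4,3)$ and $(4,-3)$. Worker $w_i$ has quality ρ on $l_i$ and quality 1 on the other task.

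| Schedule | $w_1$ | $w_2$ | Quality-cost ratio | ρ = 1.2 | ρ = 2 |
|---|---|---|---|---|---|
| Shortest | $\{l_1,l_2\}$ | $\{\}$ | $(\rho+1)/16$ | 0.1375 | 0.1875 |
| Best quality | $\{l_1\}$ | $\{l_2\}$ | $2\rho/20$ | 0.12 | 0.2 |

Here, attending to quality pays only when ρ is large. In bigger instances, however, a schedule can have nearly minimum length and still give almost every task to a good worker. An algorithm that ignores quality may then lose the whole factor ρ. It is natural to hope that a better algorithm recovers a fixed fraction of this loss.

We prove that no polynomial-time algorithm does, unless P = NP. Let $\alpha(\rho)$ be the supremum of the ratios achievable in polynomial time when all workers start at one point of the plane, and let $\delta=\rho-1$. If P ≠ NP, then for an absolute constant $c>0$ and all sufficiently small $\delta>0$,

$$\frac1\rho\;\le\;\alpha(\rho)\;\le\;\frac1\rho+\delta^{\,c\log(1/\delta)/\log\log(1/\delta)}. \tag{1}$$

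The upper bound therefore also applies when starting points are arbitrary.

The difficulty is that planar tours are easy to cut and reconnect. A worker can change lanes, or turn around and sweep a wide band, at little cost. We build a point set whose near-shortest covers consist of long parallel lanes that rise and fall together. The preferred tasks of each worker lie on a random curve that fluctuates at many scales. Workers with the same curve can be served together at almost no extra length. For workers with different curves, we show that each unit of extra length buys few preferred tasks, whatever the shape of the tours. Finding many workers whose curves agree is NP-hard.

Our contributions are the following:

- We prove the upper bound in (1), using only the qualities 1 and ρ and a common starting point (Theorem 2). Thus the bound stated in [1] for task-dependent qualities cannot be raised by any fixed power of ρ − 1 as ρ → 1, unless P = NP.
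- We deduce that, unless P = NP, the task-dependent planar problem has no approximation scheme for any fixed ρ > 1.
- For a common starting point, we show that $\alpha(\rho)>1/\rho$ whenever ρ > 2 (Theorem 3). Some restriction on ρ is therefore necessary.

## II. Related Works

*a) Tours with identical workers:* With equal qualities, CWRP is the multiple-depot traveling salesman problem (TSP). The single-depot case in the plane has approximation schemes due to Arora [2] and Mitchell [3]. For general metrics and arbitrarily many depots, Zhao, Liu and Xiao [4] give a $(1+1/\sqrt2)$-approximation of the length. Wang and Wu [1] prove that solving CWRP exactly is NP-hard. We know of no earlier inapproximability bound for CWRP in the plane.

*b) Worker-dependent rewards:* Fleischer et al. [5] approximate separable assignment problems within $1-1/e$ times the ratio of a single-bin algorithm. Jiang and Samaranayake [6] add a shared budget and treat teams of heterogeneous vehicles. For monotone submodular maximization under a matroid constraint, curvature γ permits the ratio $1-\gamma/e-\epsilon$ [7], which recovers a constant fraction of the trivial loss γ. In these problems, items may be left unserved. Our bound shows that no analogous guarantee exists for planar CWRP, where all tasks must be covered.

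*c) Hardness of geometric routing:* Forcing a short tour to use minimum-distance edges is a classical device [8], [9]. Schibler, Suri and Xue [10] show that a polychromatic TSP, with a different constraint on its tour, is APX-hard in the plane. Our outer reduction follows Feige's idea of comparing the answers of many provers [11]. The moment computation in Lemma 1 is the standard one for occupation times of random walks [12]. The new part is the multiscale counting argument of Lemma 3, which applies to arbitrary tours and turns these tools into a nearly tight ratio.

## III. Problem Statement

### A. Network Model

There are $n$ workers and $m$ tasks. Each worker has a starting point, called its *home*. Homes and task locations are rational points of the Euclidean plane, and no task is at a home. Several tasks may share a location; Section VII removes this convenience.

Worker $i$ has a rational quality $q_{ij}\in[1,\rho]$ on task $j$. The bound $\rho>1$ is a fixed rational number. Logarithms are to base 2.

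### B. Problem Formulation

A *schedule* assigns every task to one worker and orders the tasks of each worker. A worker with at least one task is *recruited*. It travels in straight segments from its home through its tasks and back. CWRP asks to maximize the *effectiveness*

$$\frac{\text{sum of } q_{ij} \text{ over the assigned pairs } (i,j)}{\text{total length of the tours}}.$$

An algorithm has ratio $r$ if it always attains at least $r$ times the optimal effectiveness. As above, $\alpha(\rho)$ is the supremum of the ratios of deterministic polynomial-time algorithms on instances with a common home.

### C. The Quality-Blind Baseline

We use the following result of Arora [2]. For fixed $\epsilon>0$, given a multiset of points in the plane and an integer $k$, one can find in deterministic polynomial time a tour through at least $k$ of the points whose length is within $1+\epsilon$ of the minimum. This includes the TSP.

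**Theorem 1.** *For every $\rho>1$, we have $\alpha(\rho)\ge1/\rho$.*

*Proof.* Let an optimal schedule have length $L^*$. Its tours concatenate into one closed walk through the home and all tasks. Arora's scheme therefore finds a single such tour of length at most $(1+\epsilon)L^*$. Give it to any worker. Its quality is at least $m$, while the optimal schedule has quality at most $\rho m$. □

This is the reasoning behind Theorem 4 of [1]. We do not invoke that theorem, because the spanning forest used there can choose a poor partition. For example, place tasks densely on a unit circle with two antipodal homes on it, and slightly widen the two gaps halfway between the homes. The forest selects two semicircles. Their tours have total length about $2\pi+4$, whereas about $2\pi$ suffices.

## IV. Tours in a Single Cell

Fix an integer $\lambda\ge2$, and set

$$\beta=\lambda\lceil\log\lambda\rceil,\qquad b=2^\beta,\qquad J=\lambda\beta,\qquad T=2^J=b^\lambda .$$

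Constants hidden by $O(\cdot)$ in Sections IV and V are absolute. In particular, they do not depend on λ.

### A. Target Curves

Let $\nu(t)$ be the exponent of the largest power of two dividing $t$. For $1\le t<T$, define

$$d_t=\lceil 2^{\nu(t)}/J\rceil,\qquad x_t=d_1+\dots+d_t .$$

Put $x_0=0$ and $X=x_{T-1}$. We call $0,\dots,X$ *columns* and $0,\dots,T-1$ *checkpoints*. Checkpoint $t$ lies in column $x_t$.

For $0\le j\le\lambda$ and $\Lambda=b^j$, a *level-$j$ block* is a set of checkpoints $\{i\Lambda,\dots,(i+1)\Lambda-1\}$. Its columns are all those from the column of its first checkpoint to that of its last. Their number is

$$1+\sum_{t=1}^{\Lambda-1}d_t\;\le\;\Lambda+\frac{\Lambda\log\Lambda}{2J}\;\le\;2\Lambda. \tag{2}$$

In particular, $T\le X+1\le2T$. Distinct blocks of one level have disjoint sets of columns.

A *curve* is a function $f$ on the checkpoints with $f(0)=0$ and $f(t)-f(t-1)\in\{0,\dots,d_t\}$. Thus $0\le f(t)<2T$.

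Let Σ be a finite set of *labels*, and put

$$k=3J+2+\lceil\log|\Sigma|\rceil,\qquad M=52J^2k .$$

Consider a level-$(j+1)$ block $I$, and let $\Lambda=b^j$. It consists of $b$ level-$j$ blocks, its *children*, with first checkpoints $t_0<\dots<t_{b-1}$. Let $g\in\{0,\dots,2T-1\}^b$. A curve $f$ *resonates* with $(I,g)$ if there are $M$ indices $i$ at which the numbers

$$z_i=f(t_i)-g_i$$

pairwise differ by at most $6\Lambda$.

**Lemma 1.** *There are curves $f_\sigma$, $\sigma\in\Sigma$, such that for every pair $(I,g)$, fewer than $b$ labels have a curve that resonates with $(I,g)$.*

*Proof.* Choose all increments of all curves independently and uniformly. Fix $(I,g)$ and one curve.

Let $i'=i+r$ with $r\ge1$. The interval $(t_i,t_{i'}]$ contains $r\Lambda$ consecutive integers. One of them, say $t$, is divisible by a power of two exceeding $r\Lambda/2$. Hence $d_t>r\Lambda/(2J)$. Conditioning on the other increments gives

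$$\Pr\big[|z_{i'}-z_i|\le6\Lambda\big]\le\frac{12\Lambda+1}{d_t+1}\le\frac{26J}{r}.$$

Call a sequence $i_1<\dots<i_k$ *close* if this event holds for each consecutive pair. These $k-1$ events depend on disjoint sets of increments. Since $\sum_{r<b}1/r\le\beta\le J$, the expected number of close sequences is at most $b(26J^2)^{k-1}$.

A resonating curve has at least $\binom Mk\ge(52J^2)^k$ close sequences. By Markov's inequality, it occurs with probability at most $b2^{-k}\le T2^{-k}$.

There are at most $T$ choices of $I$, exactly $(2T)^b$ choices of $g$, and at most $|\Sigma|^b$ sets of $b$ labels. Since $2^k\ge4T^3|\Sigma|$, the probability that the lemma fails is at most

$$T\big(2T\cdot|\Sigma|\cdot T2^{-k}\big)^b\le T(2T)^{-b}<1. \qquad\square$$

Fix such curves from now on.

### B. Sites and Tasks

Let $R=T^2+2T$. A *cell* has one *rung* $(x,r)$ for each column $0\le x\le X$ and each *row* $1\le r\le R$. The rung consists of a left, a middle and a right *site*, at

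$$(13x,\;8r-4x),\qquad(13x+5,\;8r-4x),\qquad(13x+10,\;8r-4x).$$

A *link* is a pair of sites at distance 5. The middle site of a rung is linked to its two end sites. The right site of $(x,r)$ is linked *diagonally* to the left sites of $(x+1,r)$ and $(x+1,r+1)$, when those exist.

All other pairs of sites are at distance at least 8. Indeed, a pair with horizontal distance below 8 has horizontal distance 0, 3 or 5. Unless it is one of the listed links, its vertical distance is then at least 8.

The middle sites in the checkpoint columns $x_t$ are *stations*. A station holds $T$ tasks, and every other site holds one task.

For a *position* $p\in\{1,\dots,T^2\}$ and a label σ, the *target* $(p,\sigma)$ is the set of $T$ stations in the rungs

$$\big(x_t,\;p+f_\sigma(t)\big),\qquad 0\le t<T.$$

Our instances consist of translated or reflected cells, with $N$ sites in total. The words left and right always refer to the unreflected cell. The instances have three properties:

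- Sites of different cells are at distance at least 8.
- The common home is at distance at least $h\ge8$ from every site.
- In each cell, a worker has at most one target. Its quality is ρ on the tasks of that target and 1 on the other tasks of the cell.

### C. Lanes

Fix any schedule. Write each tour as a sequence of sites between two copies of the home, merging consecutive occurrences of the same site. The entries are *visits*, and the segments between them are *steps*.

A site is *clean* if it is visited exactly once in the whole schedule and both steps at that visit are links. A rung is *good* if its three sites are clean, and *bad* otherwise.

**Lemma 2.** *A schedule with $D$ bad rungs in total has length at least $5N+D$.*

*Proof.* Let each step pay each site at its ends $5/2$ if the step is a link, and 4 otherwise. No step pays more than its length. Every site receives at least 5. A site that is not clean receives at least $13/2$, and every bad rung contains such a site. □

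Consider a good rung. The two steps at its middle site cannot lead to the same site, since that site would be visited twice. So one tour crosses the rung from end to end. For the same reason, the other step at each end site is diagonal. In particular, all rungs in column 0 are bad.

The diagonal step at the right site of a good rung $(x,r)$ leads to its *successor*, which is $(x+1,r)$ or $(x+1,r+1)$. We say that the rung has *shift* 0 or 1, respectively. A *lane* is a maximal chain of good rungs, each the successor of the previous one.

In a cell with $D_c$ bad rungs, the following facts hold.

**(F1)** The lanes partition the good rungs, and a single worker serves all tasks of a lane.

**(F2)** We have $D_c\ge R\ge T$, and there are at most $2D_c$ lanes. The first bound comes from column 0. For the second, each lane ends just before a bad rung, and a rung is the successor of at most two rungs.

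**(F3)** If $(x,r)$, $(x,r+1)$ and $(x+1,r+1)$ are good, then the first two have the same shift. Otherwise, the left site of $(x+1,r+1)$ would have either two diagonal steps or none.

### D. Counting Preferred Tasks

A *hit* is a station at which some task is served with quality ρ. Set

$$\Gamma=9b^2M^\lambda .$$

**Lemma 3.** *Consider a cell with $D_c$ bad rungs. Suppose that, among the targets of the recruited workers in this cell, no label occurs with two different positions. Then the cell contains at most $\Gamma D_c$ hits.*

*Proof.* Let $A_j$ count the pairs consisting of a lane and a level-$j$ block such that the lane has a hit at a checkpoint of the block. Then $A_0$ is the number of hits in good rungs, and $A_\lambda\le2D_c$ by (F2). We show that

$$A_j\le MA_{j+1}+6b^2D_c\qquad(0\le j<\lambda). \tag{3}$$

Fix a level-$(j+1)$ block $I$ and put $\Lambda=b^j$. Consider only the columns of $I$, and let them contain $D_I$ bad rungs. The restriction of a lane to these columns is a *piece*. We bound the number of pairs (piece, child of $I$) that contain a hit.

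*Slabs.* Scan the rows upward, grouping them into *slabs*. Close a slab as soon as it contains at least Λ bad rungs, or when row $R$ is reached. There are at most $D_I/\Lambda+1$ slabs.

The top row of a slab is its *border*, and its other rows form its *core*. Each core has fewer than Λ bad rungs. Since shifts are 0 or 1, a piece either meets a border or stays in one core.

*The common motion in a core.* Fix a nonempty core. Call a column $x$ of $I$, other than the last, *calm* if all rungs of the core in columns $x$ and $x+1$ are good. Fewer than $2\Lambda$ of these columns fail to be calm. By (F3), all rungs of the core in a calm column have the same shift.

Let $B(x)$ count the calm columns before $x$ whose common shift is 1. Along a piece in this core, the quantity

$$\text{row}-B(\text{column})$$

is unchanged across a calm column and changes by 0 or 1 across any other column. It therefore stays in an interval of length $2\Lambda$. Define $g_i=B(x_{t_i})$ for $0\le i<b$, so that $0\le g_i<2T$.

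Suppose a piece in this core has hits in at least $M$ children, and let $(p,\sigma)$ be the target of its worker. At a hit at checkpoint $t$, the piece is in row $p+f_\sigma(t)$. So the values $f_\sigma(t)-B(x_t)$ at its hits pairwise differ by at most $2\Lambda$.

If $t$ belongs to child $i$, then (2) shows that both $f_\sigma(t)-f_\sigma(t_i)$ and $B(x_t)-B(x_{t_i})$ lie in $[0,2\Lambda]$. Hence $f_\sigma(t)-B(x_t)$ is within $2\Lambda$ of $z_i=f_\sigma(t_i)-g_i$. The values $z_i$ of the children with hits thus pairwise differ by at most $6\Lambda$. That is, $f_\sigma$ resonates with $(I,g)$.

*Three kinds of pieces.*

1. Pieces that meet a border. A border has at most $2b\Lambda$ rungs by (2), and pieces are disjoint. Each piece contributes at most $b$ pairs. This gives at most $2b^2\Lambda$ pairs per slab.
2. Pieces in a core with hits in at least $M$ children. By Lemma 1, their workers have fewer than $b$ labels for each core. By hypothesis, these labels correspond to fewer than $b$ targets. A target has $b\Lambda$ stations in $I$, and distinct pairs contain distinct hits. This gives at most $b^2\Lambda$ pairs per slab.
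3. All other pieces. Each contributes fewer than $M$ pairs, and contributes none unless it has a hit in $I$.

The first two kinds contribute at most

$$3b^2\Lambda\,(D_I/\Lambda+1)=3b^2D_I+3b^2\Lambda .$$

Summing over the $T/(b\Lambda)$ choices of $I$ gives $A_j\le MA_{j+1}+3b^2D_c+3bT$. Since $T\le D_c$, this proves (3).

Iterating (3) gives $A_0\le(2+6b^2)M^\lambda D_c\le8b^2M^\lambda D_c$. The bad rungs contain at most $D_c$ further hits. □

Lemma 3 allows a worker to own many lanes and to traverse them in either direction. It also places no bound on the number of recruited workers.

## V. Hardness in the 2-D Topology

### A. Label Cover

A Label Cover instance consists of a bipartite graph $(V\cup U,E)$ that is regular on each side, label sets $\Sigma_V$ and Σ, and a map $\pi_e:\Sigma_V\to\Sigma$ for each edge $e$. A labeling φ of $V$ by $\Sigma_V$ and of $U$ by Σ *satisfies* $e=(v,u)$ if $\pi_e(\varphi(v))=\varphi(u)$.

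We use the following standard consequence of the PCP theorem [13] and parallel repetition [14]; see [11] for regularity. There is an absolute constant $a$ such that, for every fixed $s\in(0,1/2]$, it is NP-hard to distinguish these cases, with label sets of size at most $s^{-a}$:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most an $s$ fraction of the edges.

Take $s=T^{-13}$. Then $\log|\Sigma|=O(J)$, so $M=O(J^3)$. Since $J\le\lambda^3$, there is an absolute constant $c_1\ge1$ with

$$\log(30\Gamma)\le c_1\lambda\log\lambda. \tag{4}$$

By contrast, $\log T\ge\lambda^2\log\lambda$. This separation produces the exponent in (1).

### B. Construction

*Strips.* For each $u\in U$ and each sequence $(e_1,\dots,e_{T^2})$ of edges at $u$, with repetitions allowed, create $T$ *strips*. Write $e_p=(v_p,u)$. Let $S$ be the total number of strips.

In a uniformly random strip, $u$ is uniform and the edges $e_p$ are independent uniform edges at $u$. By regularity, each $v_p$ is uniform in $V$. So for each $v$ and $p$, exactly $\Delta=S/|V|$ strips have $v_p=v$. The $T$ copies ensure that $\Delta\ge T$.

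*Layout.* A strip is a horizontal sequence of $K=ST$ cells. Each cell after the first is the mirror image of the preceding one in the vertical line 5 units beyond it. Corresponding end sites of consecutive cells are thus at distance 10.

Stack the strips at vertical offsets of $16R$. A cell has height $8(R-1)+4X\le16R-8$, so different strips are at distance at least 8. The whole arrangement has width $O(KT)$ and height $O(ST^2)=O(KT)$.

Put the home at distance $h=\Delta K$ to the left of the lower left corner of the bounding box. Since $h\ge KT$, every site is at distance between $h$ and $O(h)$ from the home.

*Workers.* Create a worker $(v,\ell,p)$ for each $v\in V$, $\ell\in\Sigma_V$ and $1\le p\le T^2$. In every cell of every strip with $v_p=v$, this worker has the target $(p,\pi_{e_p}(\ell))$. It has no other targets. Add one *spare* worker without targets.

For fixed λ, the curves of Lemma 1 can be found by exhaustive search in constant time, and the construction takes polynomial time.

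Let $Z=SK$ be the number of cells, so that $Z=h|V|$. We have $N=3R(X+1)Z$, and the stations hold $RT^2Z$ tasks. With $\mu=m/(5N)$, it follows that

$$3T^3Z\le N=O(T^3Z),\qquad m=\big(1+O(1/T)\big)T^4Z,\qquad \mu\ge T/30. \tag{5}$$

### C. The Yes Case

**Lemma 4.** *In the Yes case, some schedule has effectiveness at least $(1-O(1/T))\rho\mu$.*

*Proof.* Let φ satisfy every edge. Recruit the spare worker and the $T^2|V|$ workers $(v,\varphi(v),p)$. In a strip belonging to $u$, their targets are $(p,\sigma)$ for $1\le p\le T^2$, all with the same label $\sigma=\varphi(u)$.

Choose a function $F$ on the columns with increments in $\{0,1\}$ and $F(x_t)=f_\sigma(t)$. In each cell of the strip, the worker in position $p$ serves the rungs $(x,p+F(x))$, $0\le x\le X$. These rungs form a path of links. The paths are disjoint, so their total length over all cells is at most $5N$. They collect quality at least $\rho T^4Z$.

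Each of these workers traverses its Δ strips from bottom to top, alternating direction. It pays at most $10\Delta K$ between cells, $O(KT)$ between strips, and $O(h)$ to leave and return home. This is $O(h)$ per worker, or $O(T^2|V|h)=O(T^2Z)$ in total.

The remaining sites lie in the lowest $2T$ rows or the highest $2T$ rows of their cells. The spare worker sweeps these rows, skipping sites already served. This costs $O(T^2)$ per cell, including the move to an adjacent cell, plus $O(h)$ for travel from and to the home. Since $h\le Z$, its tour has length $O(T^2Z)$.

The total length is $5N+O(T^2Z)$, and (5) gives the claim. □

### D. The No Case

**Lemma 5.** *Suppose $\delta=\rho-1\le1/(30\Gamma)$. In the No case, every schedule has effectiveness at most $(1+O(1/T))\mu$.*

*Proof.* Since $\rho\le2$, a schedule of length at least $10N$ has effectiveness at most μ. So assume the length is smaller. Each recruited worker travels at least $2h$. The number $W$ of recruited workers therefore satisfies

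$$W\le5N/h=O(T^3|V|).$$

Let $\mathcal L_p(v)$ be the set of labels ℓ such that $(v,\ell,p)$ is recruited. Call a strip *spoiled* in either of two cases:

1. Some list $\mathcal L_p(v_p)$ has more than $T^4$ elements.
2. All these lists have at most $T^4$ elements, but $\pi_{e_p}(\mathcal L_p(v_p))$ intersects $\pi_{e_{p'}}(\mathcal L_{p'}(v_{p'}))$ for some $p\ne p'$.

Each $v_p$ is uniform in a random strip. By Markov's inequality and a union bound over $p$, the first case has probability at most $W/(T^4|V|)=O(1/T)$.

For the second case, fix $p\ne p'$, and let ξ be the probability that it occurs with this pair. Define a random labeling as follows. Each $v$ takes a uniform label from $\mathcal L_p(v)$. Each $u$ chooses a uniform incident edge $e'=(v',u)$ and a uniform $\ell'\in\mathcal L_{p'}(v')$, and takes the label $\pi_{e'}(\ell')$. If a list is empty, an arbitrary label is used.

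A uniform edge $e$ and the edge $e'$ chosen by its endpoint in $U$ have the same joint distribution as $(e_p,e_{p'})$. So the expected fraction of satisfied edges is at least $\xi/T^8$. Hence $\xi\le T^8s=T^{-5}$. There are fewer than $T^4$ pairs $p,p'$, so the second case has probability at most $1/T$.

All strips hold equally many tasks, so the spoiled strips hold $O(m/T)$ tasks. Every cell of an unspoiled strip satisfies the hypothesis of Lemma 3. If the schedule has $D$ bad rungs, these cells contain at most $T\Gamma D$ tasks served with quality ρ.

By (5), $\delta T\Gamma\le T/30\le\mu$. The total quality is therefore at most

$$m+\delta\big(O(m/T)+T\Gamma D\big)\le\big(1+O(1/T)\big)\,\mu\,(5N+D).$$

By Lemma 2, the length is at least $5N+D$. □

### E. The Approximation Bound

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. For every rational $\rho=1+\delta$ with $0<\delta<\delta_0$, it is NP-hard to approximate CWRP with task-dependent qualities in the Euclidean plane within the ratio*

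$$\frac1\rho+\delta^{\,c\log(1/\delta)/\log\log(1/\delta)}.$$

*This holds even when all qualities belong to $\{1,\rho\}$ and all workers share one home.*

*Proof.* Put $y=\log(1/\delta)$ and $\lambda=\lfloor y/(c_1\log y)\rfloor$. For small δ, we have $2\le\lambda\le y$. Then (4) gives $\log(30\Gamma)\le y$, so Lemma 5 applies.

By Lemmas 4 and 5, there is an absolute constant $C$ such that any algorithm with ratio at least $1/\rho+C/T$ distinguishes the Yes and No cases. Moreover,

$$\log T\ge\lambda^2\log\lambda=\Omega(y^2/\log y).$$

For suitable $c$ and $\delta_0$, this gives $C/T\le2^{-cy^2/\log y}=\delta^{cy/\log y}$. □

**Corollary 1.** *Assume P ≠ NP. For every fixed κ,*

$$\alpha(\rho)=1/\rho+O_\kappa\big((\rho-1)^\kappa\big)\qquad\text{as }\rho\downarrow1.$$

*Furthermore, $\alpha(\rho)<1$ for every $\rho>1$.*

*Proof.* The first claim follows from Theorems 1 and 2, since the exponent in Theorem 2 tends to infinity. That bound is below 1 for small δ. The second claim follows because α is nonincreasing in ρ. □

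## VI. Large Quality Ratios

When qualities differ enough, it pays to add tours to the baseline. The following argument uses the usual greedy rule of largest gain per unit cost.

**Theorem 3.** *For every $\rho>2$, we have $\alpha(\rho)>1/\rho$.*

*Proof.* We first describe a subroutine. Given nonnegative task weights, it finds a tour from the home whose weight per unit length is at least $1-\epsilon$ times the maximum.

Guess the largest weight $\omega$ on a best tour, and discard heavier tasks. Replace a task of weight $w$ by $\lfloor mw/(\epsilon'\omega)\rfloor$ copies. Rounding loses at most an $\epsilon'$ fraction of the weight of that tour. Add more copies of the home than there are task copies. Run Arora's scheme for every point count exceeding the number of home copies, and keep the best tour. Each such tour contains the home. A sufficiently small $\epsilon'$ gives the required accuracy.

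Let an optimal schedule have length $L^*$ and quality $m+G$. Start from the schedule of Theorem 1. In each round, give task $j$ the following weight for worker $i$: the positive part of $q_{ij}$ minus the current quality of $j$. Run the subroutine for every worker and take the best result. Append that tour to its worker's tour, and reassign the tasks on it that improve.

Stop when no task can improve, which happens within $nm$ rounds. Return the most effective schedule seen.

Fix $\eta>0$ with $1-\eta>2/\rho$, and put $\theta=(1-\epsilon)(1-\eta)$. While the quality is below $m+\eta G$, the optimal tours have total weight at least $(1-\eta)G$. Each such round therefore gains at least $\theta G/L^*$ per unit of added length.

If $G\le\rho m/2$, the initial schedule has ratio at least $1/((1+\epsilon)(1+\rho/2))$. This exceeds $1/\rho$ for small ε.

Otherwise, consider the first schedule of quality $m+zG$ with $z\ge\eta$. Its length is at most $(1+\epsilon+z/\theta)L^*$. Since $m+G\le\rho m$, its ratio is at least

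$$\frac1\rho\cdot\frac{1+z\rho/2}{1+\epsilon+z/\theta}.$$

Choose ε so small that $\rho/2-1/\theta>\epsilon/\eta$. The second factor is then increasing in $z$ and exceeds 1 at $z=\eta$. □

## VII. Discussion

Theorem 2 also holds when all locations must be distinct, as in [1]. Move each task and each home by at most $1/m$. A schedule has at most $2m$ segments, so its length changes by at most 4. This is absorbed by the error terms of Lemmas 4 and 5.

It holds as well for the variant in [1] where workers do not return home. The last site of a route is declared not clean. In Lemma 2, the first step of the route has length at least 8, so it can also pay 4 to that last site. Lemma 5 then uses $W\le10N/h$, and the schedule of Lemma 4 only becomes shorter.

The result has three limits. First, the reduction needs task-dependent qualities, and it says nothing about workers with a single quality value. Second, the constants are not optimized and $\delta_0$ is very small, so (1) gives no useful numerical bound at a ratio such as ρ = 1.2. Third, we do not decide whether $\alpha(\rho)$ is exactly $1/\rho$ on some interval above 1. Theorem 3 shows that such an interval cannot extend beyond 2.

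## VIII. Conclusion

We studied how far the ratio $1/\rho$ can be improved for planar worker recruitment with task-dependent qualities. Unless P = NP, the possible improvement vanishes faster than every power of ρ − 1 as ρ → 1. For workers with a common home, a near-shortest tour that ignores all qualities is thus optimal to every polynomial order among efficient algorithms, while for ρ > 2 a strictly better ratio is achievable.
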